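# The Sample Price of Second-Order Iteration Complexity in Stochastic Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the optimal trade-off between iterations and samples for finding an $\epsilon$-stationary point of a nonconvex function on $\mathbb R^d$ with Lipschitz gradient and Hessian. Values and gradients are observed with decision-dependent noise of finite variance, and an iteration is a batch of parallel oracle calls. With $m\epsilon^{-3/2}$ iterations, where $1\le m\ll\epsilon^{-1/4}$ and $d\gtrsim\log^2(1/\epsilon)$, the optimal number of samples is $\tilde\Theta(\epsilon^{-7/2}(1+dm^{-10}))$. Thus the iteration complexity of a second-order method costs a factor $d$ in samples, and sample-optimal methods need $\tilde\Theta(\min\{d^{1/10}\epsilon^{-3/2},\epsilon^{-7/4}\})$ iterations. With common random numbers and mean-square smooth noise, the trade-off becomes $\tilde\Theta(\epsilon^{-3}(1+d\sqrt\epsilon\,m^{-6}))$. The lower bounds hold for all randomized algorithms. The upper bounds are attained by a regularized Newton method with inertia that uses only noisy gradients.

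## 1 Introduction

In this paper, we find how many samples a stochastic optimization algorithm must spend in order to finish within a given number of iterations.

The question comes from Ha, Shashaani and Tran-Dinh [1]. Their trust-region method, Reg-ASTRO, builds Hessians from differences of noisy gradients. Its aim is to keep the $\epsilon^{-3/2}$ iteration complexity of deterministic second-order methods at a low sampling cost. They report $\tilde O(\epsilon^{-9/2})$ samples in general, and $\tilde O(\epsilon^{-7/2})$ with common random numbers (CRN) and a vanishing model Hessian. Both counts leave out the $d$ extra design points used for each Hessian.

We show that this omitted cost is the essential one. The exponent $7/2$ needs neither CRN nor a vanishing Hessian. However, no algorithm has both the optimal iteration complexity and the optimal sample complexity, and we identify the whole curve between the two.

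### 1.1 Problem Statement

We minimize $f(x)=\mathbb E[F(x,\xi)]$ over $\mathbb R^d$, starting at the origin. An oracle returns $(F(x,\xi),G(x,\xi))$ with $\mathbb E[G(x,\xi)]=\nabla f(x)$. A point is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$. Our standing assumptions are those of [1], with fixed positive constants $L_1,L_2,D,\sigma$.

**Assumption 1 (Smoothness).** The gradient of $f$ is $L_1$-Lipschitz, its Hessian is $L_2$-Lipschitz, and $f$ attains a minimum $f^*\ge f(0)-D$.

**Assumption 2 (Finite Variance).** For every $x$, both $\mathbb E|F(x,\xi)-f(x)|^2$ and $\mathbb E\|G(x,\xi)-\nabla f(x)\|^2$ are at most $\sigma^2$.

### 1.2 Regularization, Acceleration and Sampling

With exact Hessians, cubic regularization takes $O(\epsilon^{-3/2})$ iterations [2]. In high dimension this is optimal, even with parallel queries [3, 4]. With exact gradients only, the optimal dimension-free rate is $\epsilon^{-7/4}$ [5–9].

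Reusing a Hessian for many steps interpolates between these rates [10]. Adil, Bullins, Sidford and Zhang [11] combine reuse with acceleration and allow inexact Hessians. Wu et al. [12] prove matching lower bounds for the trade-off between exact gradient and exact Hessian queries. These two works are the closest to ours. They count noiseless gradients one at a time and obtain Hessians from a separate oracle. Here curvature must be learned from noisy gradients, of which one iteration may contain far more than $d$.

With noisy gradients, the optimal dimension-free sample complexity is $\epsilon^{-7/2}$ [14–16]. It is $\epsilon^{-3}$ with CRN and mean-square smoothness [16–18]. These results do not determine how few iterations are compatible with those sample counts. Upper bounds for large batches, without a Lipschitz Hessian, appear in [19]. To our knowledge, the joint dependence on iterations, samples and dimension was not known.

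### 1.3 Summary of Insight and Results

Table 1 summarizes Theorems 2 and 3. Each entry is both an upper and a lower bound, up to logarithmic factors in the two budgets. It applies for $d$ between $C\log^2(1/\epsilon)$ and any power of $1/\epsilon$.

**Table 1.** Optimal trade-offs.

| | Finite variance | CRN and mean-square smoothness |
|---|---|---|
| Samples for $\epsilon^{-3/2}$ iterations | $d\,\epsilon^{-7/2}$ | $\epsilon^{-3}+d\,\epsilon^{-5/2}$ |
| Samples for $m\epsilon^{-3/2}$ iterations, $m\ll\epsilon^{-1/4}$ | $\epsilon^{-7/2}(1+dm^{-10})$ | $\epsilon^{-3}(1+d\sqrt\epsilon\,m^{-6})$ |
| Samples for $C\epsilon^{-7/4}$ or more iterations | $\epsilon^{-7/2}$ | $\epsilon^{-3}$ |
| Fewest iterations of a sample-optimal method | $\min\{d^{1/10}\epsilon^{-3/2},\epsilon^{-7/4}\}$ | $\min\{(1+d\sqrt\epsilon)^{1/6}\epsilon^{-3/2},\epsilon^{-7/4}\}$ |

The exponent 10 arises as follows. A Hessian accurate to $m^2\sqrt\epsilon$ allows one trust-region step, of length $\sqrt\epsilon$, to be computed in $m$ iterations. Such a Hessian can be probed at radius $m^2\sqrt\epsilon$, so it requires gradients accurate only to $m^4\epsilon$. This saves a factor $m^8$ in samples. It also stays valid for $m^2$ steps, which saves a further $m^2$.

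The upper bound needs an operator-norm Hessian estimator whose cost is linear in $d$ for arbitrary noise covariance (Lemma 3). The lower bound needs a linear system that remains slow to solve after a constant fraction of its matrix has been learned (Lemma 6).

## 2 Preliminaries

### 2.1 Notation and Terminology

Matrices are in sans serif, $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_{\mathsf M}^2=v^\top\mathsf Mv$. The orthogonal projector onto a subspace $V$ is $\mathsf P_V$. We write $\lambda=\log(1/\epsilon)$.

The positive constants $c,C$ may change from line to line. They are absolute, except in Theorems 2 and 3 and their proofs, where they may depend on the constants in the assumptions.

Let $\mathsf Y$ be positive definite on $V$. We write $\mathsf Y_V^+$ for the inverse of its compression to $V$, extended by zero. Put $\mathsf R_V=\mathsf I-\mathsf Y\mathsf Y_V^+$. This matrix maps into $V^\perp$ and fixes $V^\perp$. The Schur complement is $\mathsf S_V=\mathsf R_V\mathsf Y$. For $\mathsf Y\succ0$ and a subspace $B\subseteq V^\perp$, block inversion gives

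$$\mathsf Y^+_{V\oplus B}=\mathsf Y_V^++\mathsf R_V^\top(\mathsf S_V)_B^+\mathsf R_V.\tag{1}$$

### 2.2 Key Definitions

**Definition 1 (Iterations and Samples).** In each *iteration*, an algorithm uses earlier answers and its own randomness to choose a finite list of points, with repetitions allowed. It splits the list into groups, and each group receives a fresh independent $\xi$. Each listed point $x$ returns $(F(x,\xi),G(x,\xi))$ and costs one *sample*. Groups with several points implement CRN.

**Definition 2 (Trade-off Curve).** $W^*(T)$ is the least $W$ for which some algorithm, using at most $T$ iterations and $W$ samples, outputs an $\epsilon$-stationary point with probability at least $1/2$ on every instance on $\mathbb R^d$ satisfying Assumptions 1 and 2.

### 2.3 Existing Results

Let $\mathrm{Wis}(n,\nu)$ be the law of $\Gamma^\top\Gamma$, where $\Gamma$ is a $\nu\times n$ standard Gaussian matrix.

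**Lemma 1 ([21, Chapter 3], [22, Section 10]).** *Let $\mathsf Y\sim\mathrm{Wis}(n,\nu)$ with $\nu\ge n+4$.*

(a) *For a fixed subspace $V$, the matrix $\mathsf S_V$ is independent of $\mathsf Y\mathsf P_V$. On $V^\perp$ it has law $\mathrm{Wis}(n-\dim V,\nu-\dim V)$.*

(b) *$\mathbb E\mathsf Y^{-1}=\mathsf I/(\nu-n-1)$, and $1/(v^\top\mathsf Y^{-1}v)\sim\chi^2_{\nu-n+1}$ for each unit vector $v$.*

(c) *For $n\ge2$ and $t\ge1$,*

$$\mathbb P\big(\|\mathsf Y\|\ge(\sqrt\nu+\sqrt n+t)^2\big)\le e^{-t^2/2},\qquad \mathbb P\Big(\|\mathsf Y^{-1}\|\ge\frac{e^2\nu t^2}{(\nu-n+1)^2}\Big)\le t^{-(\nu-n+1)}.$$

**Lemma 2 (Spherical Caps [23, Lemma 2.2]).** *Let $u$ be uniform on the unit sphere of $\mathbb R^k$. Then $\mathbb P(\langle u,v\rangle\ge a)\le e^{-ka^2/2}$ for unit $v$ and $0\le a<1$. In particular, $u$ lies in a given ball of radius $1/2$ with probability at most $e^{-3k/8}$.*

We also use symmetrization, the contraction principle and the Gaussian Poincaré inequality [24].

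## 3 Regularized Newton with Inertia

Let $\rho=\sqrt{\epsilon/(7L_2)}$ and replace $f(x)$ by $f(\rho x)/(L_2\rho^3)$. In these *normalized units*, the Hessian is $1$-Lipschitz and the goal is $\|\nabla f\|\le7$. The other constants become

$$D\leftarrow 7^{3/2}D\sqrt{L_2}\,\epsilon^{-3/2},\qquad \sigma\leftarrow7\sigma/\epsilon,\qquad L_1\leftarrow L_1\sqrt{7/(L_2\epsilon)}.$$

This section uses normalized units throughout.

### 3.1 Algorithm and Main Ingredients

Restarting momentum and averaging the iterates follow [6, 7]. Lazy inexact Hessians with negative-curvature steps follow [11]. We take undamped regularized Newton steps inside a trust region on the velocity. This choice yields an energy inequality that tolerates noise.

**Algorithm 1.** Given an integer $m\ge1$, set $\delta=m^2$, $\beta=1/100$, $N=\lceil100D\rceil$ and $X_0=0$. For each *epoch* $k=0,\dots,N-1$:

1. If $\delta$ divides $k$, compute an estimate $\mathsf H$ of $\nabla^2f(X_k)$ by Lemma 3, with tolerance $\delta$ and failure probability $1/(10N)$. If it is known that $\delta\ge L_1$, take $\mathsf H=0$ instead.
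2. If $\mathsf H$ has a unit eigenvector $v$ with eigenvalue below $-3\delta$, set $X_{k+1}=X_k\pm v$ with a uniformly random sign, and end the epoch. [Moving]
3. Set $\mathsf M=\mathsf H+4\delta\mathsf I$, $x_0=X_k$ and $v_0=0$. For $t=0,\dots,m-1$:
   - Let $g_t$ be the mean of $\lceil\sigma^2/(\beta^2m)\rceil$ independent gradient samples at $x_t$.
   - Set $v_{t+1}=v_t-\mathsf M^{-1}g_t$ and $\theta_t=\min\{1,1/(m\|v_{t+1}\|)\}$.
   - If $\theta_t<1$, set $X_{k+1}=x_t+\frac12(\theta_tv_{t+1}-(1-\theta_t)v_t)$, and end the epoch. [Moving]
   - Otherwise set $x_{t+1}=x_t+v_{t+1}$.
4. Set $X_{k+1}=X_k$ and $\hat X_k=(x_0+\dots+x_{m-1}+v_m)/m$. [Resting]

Finally, choose $k$ uniformly at random. Output $\hat X_k$ if epoch $k$ rested, and $X_k$ otherwise.

### 3.2 Accurate Models and Estimates

Coordinate finite differences can lose a factor $\sqrt d$ in operator norm when the noise concentrates in a few directions. We locate those directions from residuals, use symmetry to recover all entries outside their block, and recurse on that block.

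**Lemma 3.** *Let $z\in\mathbb R^d$, $\delta>0$ and $\alpha\in(0,1/2)$. Using at most $1+\log_2d$ iterations and $Cd(1+\sigma^2\delta^{-4})\log(1/\alpha)$ samples, one can compute a symmetric $\mathsf H$ with $\mathbb P(\|\mathsf H-\nabla^2f(z)\|>\delta)\le\alpha$.*

*Proof.* Fix a radius $r>0$ and a subspace $U$ of dimension $n$. Write $\mathsf P=\mathsf P_U$ and $\mathsf H_U=\mathsf P\nabla^2f(z)\mathsf P$. A *probe* of $v\in U$ is

$$Y(v)=\frac{\mathsf P\big(\bar G(z+rv)-\bar G(z-rv)\big)}{2r}=\mathsf H_Uv+b(v)+\zeta,$$

where each $\bar G$ averages $\lceil\sigma^2/r^4\rceil$ independent samples. The noise $\zeta$ has conditional mean zero and $\mathbb E\|\zeta\|^2\le r^2/2$. The bias $b$ is odd, and its Jacobian at $v$ has norm at most $r\|v\|$. Hence $\|b(v)\|\le r\|v\|^2/2$.

In one iteration, probe an orthonormal basis of $U$ and independent vectors $v_1,\dots,v_n\sim\mathcal N(0,\mathsf P/n)$. Let $\mathsf B$ map each basis vector to its probe, and put $\mathsf Z=\mathsf H_U-\mathsf B$. Then $\mathbb E\|\mathsf Z\|_F^2\le nr^2$. The residuals

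$$R_i=Y(v_i)-\mathsf Bv_i=\mathsf Zv_i+b(v_i)+\zeta_i$$

are independent and identically distributed given $\mathsf B$. Since $\mathbb E\|v_i\|^4\le3$, we have $\mathbb E\|R_i\|^2\le4r^2$.

For a unit vector $u\in U$, the variable $\langle u,b(v_1)\rangle$ has mean zero. By the Poincaré inequality, its variance is at most $r^2/n$. Jensen's inequality therefore gives

$$\mathbb E\big[|\langle u,R_1\rangle|\,\big|\,\mathsf B\big]\ge\sqrt{\tfrac2{\pi n}}\,\|\mathsf Z^\top u\|-\tfrac r{\sqrt n}.\tag{2}$$

Let

$$\Xi=\sup_{\|u\|\le1}\Big(\mathbb E\big[|\langle u,R_1\rangle|\,\big|\,\mathsf B\big]-\frac1n\sum_i|\langle u,R_i\rangle|\Big).$$

With independent random signs $\varepsilon_i$, symmetrization and contraction give $\mathbb E\Xi\le\frac2n\mathbb E\|\sum_i\varepsilon_iR_i\|\le4r/\sqrt n$.

Let $U'\subset U$ be spanned by the top $\lfloor n/2\rfloor$ eigenvectors of $\mathsf S=\sum_iR_iR_i^\top$, and put $\mathsf Q=\mathsf P-\mathsf P_{U'}$. Each unit $u$ in the range of $\mathsf Q$ satisfies $u^\top\mathsf Su\le2\operatorname{tr}\mathsf S/n$. By (2) and Cauchy–Schwarz,

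$$\sqrt{2/\pi}\,\|\mathsf Q\mathsf Z\|\le r+\sqrt n\,\Xi+\sqrt{2\operatorname{tr}\mathsf S/n}.$$

Hence $\mathbb E\|\mathsf Q\mathsf Z\|\le10r$. The difference $\mathsf H_U-\mathsf H_{U'}$ is the symmetric part of $\mathsf Q\mathsf H_U(2\mathsf P-\mathsf Q)$. The symmetric part of $\mathsf Q\mathsf B(2\mathsf P-\mathsf Q)$ therefore estimates it with expected error at most $20r$.

Start with $U=\mathbb R^d$ and repeat on $U'$ until the subspace is zero. At level $j\ge0$, use $r_j=2^{-j/8}\delta/3000$. The sum of the estimates has expected error at most $20\sum_jr_j\le\delta/12$. Its cost is at most

$$\sum_j4d\,2^{-j}\lceil\sigma^2/r_j^4\rceil\le Cd(1+\sigma^2\delta^{-4}).$$

Its error is at most $\delta/3$ with probability at least $3/4$.

Finally, apply the median device of [25]. Run $\lceil8\log(1/\alpha)\rceil$ independent copies in parallel. Return one that lies within $2\delta/3$ of more than half of the copies, or any copy if there is none. By Hoeffding's inequality, with probability at least $1-\alpha$ more than half have error at most $\delta/3$. The returned copy then has error at most $\delta$. ∎

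Call an epoch *accurate* if its matrix $\mathsf H$ met the tolerance when it was computed. Put $E_t=g_t-\nabla f(x_t)$ and

$$Z_k=-\frac12\sum_t\theta_t\langle E_t,v_t+v_{t+1}\rangle,\qquad \bar E_k=\frac1m\sum_tE_t,$$

where the sums run over the steps executed in epoch $k$.

**Lemma 4.** *Suppose epoch $k$ is accurate.*

(a) *If it ends in Step 2, then $f(X_{k+1})-f(X_k)\le-\frac13+\langle\nabla f(X_k),X_{k+1}-X_k\rangle$.*

(b) *If it ends in Step 3, then $f(X_{k+1})-f(X_k)\le-\frac13+Z_k$.*

(c) *If it rests, then $\|\nabla f(\hat X_k)\|\le\frac{13}2+\|\bar E_k\|$.*

*Proof.* All points $x_t$, $X_{k+1}$ and $\hat X_k$ of an epoch lie within distance $1$ of $X_k$. They therefore lie in the ball of radius $\delta$ around the point where $\mathsf H$ was computed. On this ball, $\|\mathsf H-\nabla^2f\|\le2\delta$.

In case (a), $v^\top\nabla^2f(X_k)v\le-1$. Taylor's theorem gives the claim, since $-\frac12+\frac16=-\frac13$.

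In the other cases, $\mathsf M\succeq\delta\mathsf I$. On the ball we also have $\nabla^2f\preceq\mathsf M$ and $\|\mathsf M-\nabla^2f\|\le6\delta$. The update implies

$$\langle\nabla f(x_t),v_t+v_{t+1}\rangle=\|v_t\|_{\mathsf M}^2-\|v_{t+1}\|_{\mathsf M}^2-\langle E_t,v_t+v_{t+1}\rangle.\tag{3}$$

For (b), suppose the epoch ends at $t=j$, and write $\theta=\theta_j$. The trapezoid rule gives

$$f(x_{t+1})-f(x_t)\le\tfrac12\langle\nabla f(x_t)+\nabla f(x_{t+1}),v_{t+1}\rangle+\tfrac1{12}\|v_{t+1}\|^3.$$

Sum over $t<j$, and use (3) together with $j/(12m^3)\le1/96$:

$$f(x_j)-f(x_0)\le-\tfrac12\|v_j\|_{\mathsf M}^2+\tfrac12\langle\nabla f(x_j),v_j\rangle-\tfrac12\sum_{t<j}\langle E_t,v_t+v_{t+1}\rangle+\tfrac1{96}.$$

The last step is $s=-\frac12v_j+\frac\theta2(v_j+v_{j+1})$. Since $\nabla^2f\preceq\mathsf M$ and $\|\cdot\|_{\mathsf M}^2$ is convex,

$$f(x_j+s)-f(x_j)\le\langle\nabla f(x_j),s\rangle+\tfrac18\big(\theta\|v_{j+1}\|_{\mathsf M}^2+(1-\theta)\|v_j\|_{\mathsf M}^2\big).$$

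Adding these bounds and using (3) at $t=j$ gives

$$f(X_{k+1})-f(X_k)\le-\tfrac38\big(\theta\|v_{j+1}\|_{\mathsf M}^2+(1-\theta)\|v_j\|_{\mathsf M}^2\big)+Z_k+\tfrac1{96}.$$

Now $\theta\|v_{j+1}\|_{\mathsf M}^2\ge\delta\|v_{j+1}\|/m\ge1$, which proves (b).

For (c), let $\bar x$ be the mean of $x_0,\dots,x_{m-1}$, and let $a=v_m/m$. Then $\|a\|\le1/\delta$. Averaging the updates gives $\frac1m\sum_t\nabla f(x_t)=-\mathsf Ma-\bar E_k$. Since $\|x_t-\bar x\|\le1$, this average is within $1/2$ of $\nabla f(\bar x)$. Finally,

$$\|\nabla f(\bar x+a)-\nabla f(\bar x)-\mathsf Ma\|\le6\delta\|a\|\le6.\qquad∎$$

**Lemma 5.** *Every epoch satisfies $\mathbb E|Z_k|\le2\beta$ and $\mathbb E\|\bar E_k\|^2\le\beta^2$.*

*Proof.* The $E_t$ are martingale differences with conditional second moment at most $\beta^2m$. This gives the second bound.

The map $\phi_t(v)=\min\{1,1/(m\|v\|)\}(v_t+v)$ is $2$-Lipschitz and bounded by $2/m$, because $\|v_t\|\le1/m$. The vector $\hat v_{t+1}=v_t-\mathsf M^{-1}\nabla f(x_t)$ is predictable, and $\|v_{t+1}-\hat v_{t+1}\|\le\|E_t\|/\delta$. Thus

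$$|Z_k|\le\frac12\Big|\sum_t\langle E_t,\phi_t(\hat v_{t+1})\rangle\Big|+\frac1\delta\sum_t\|E_t\|^2.$$

The two terms have expectations at most $\beta$ and $\beta^2$. ∎

## 4 Complexity Results

### 4.1 Upper Bounds

**Theorem 1 (Iteration and Sample Complexity).** *Suppose Assumptions 1 and 2 hold. In the original units, let $K=\lceil D\sqrt{L_2}\,\epsilon^{-3/2}\rceil$ and $R=\sigma/\epsilon$. Algorithm 1 outputs an $\epsilon$-stationary point with probability at least $3/4$. Its numbers of iterations and samples satisfy*

$$T\le C\Big[Km+\Big(1+\frac K{m^2}\Big)\log(2d)\Big],$$

$$W\le C\Big[K(m+R^2)+\Big(1+\frac K{m^2}\Big)\Big(1+\frac{R^2}{m^8}\Big)d\log(2K)\Big].$$

*If $m^2\ge L_1\sqrt{7/(L_2\epsilon)}$, the terms containing $d$ are absent.*

*Proof.* The costs follow from Lemma 3 and the batch sizes.

Work in normalized units, and let $\mathcal G_k$ be the event that epochs $0,\dots,k$ are accurate. These events decrease in $k$, and $\mathbb P(\mathcal G_{N-1})\ge0.9$. Telescoping gives

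$$\sum_k1_{\mathcal G_k}\big(f(X_{k+1})-f(X_k)\big)\ge-D.$$

The inner product in Lemma 4(a) has conditional mean zero. Lemmas 4 and 5 therefore yield

$$\frac1N\sum_k\mathbb P(\mathcal G_k,\ \text{epoch }k\text{ moves})\le\frac{3D}N+6\beta\le0.09.$$

Also, $\mathbb P(\|\bar E_k\|>1/2)\le4\beta^2$. By Lemma 4(c), the output fails with probability at most $0.1+0.09+4\beta^2<1/4$. ∎

The almost sure rates sought in [1] follow, without CRN, tail conditions or a vanishing Hessian.

**Corollary 1.** *There is an algorithm that knows none of $L_1,L_2,D,\sigma$ and has the following property on every instance satisfying Assumptions 1 and 2. Almost surely, for all small enough $\epsilon$, it produces an $\epsilon$-stationary point within $\tilde O(\epsilon^{-3/2})$ iterations and $\tilde O(d\epsilon^{-7/2})$ samples.*

*Proof.* At stage $j$, run $j$ independent copies of Algorithm 1 in parallel. Use $m=1$, tolerance $2^{-j}$ and the guesses $L_2=D=\sigma=j$, and list the outputs. The stage costs $j^{O(1)}2^{3j/2}\log(2d)$ iterations and $j^{O(1)}d\,2^{7j/2}$ samples. For large $j$, all copies fail with probability at most $4^{-j}$. The Borel–Cantelli lemma completes the proof. ∎

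### 4.2 A Linear System That Resists Preprocessing

We now turn to lower bounds. Conditioning a Wishart matrix on adaptive products is an idea of Braverman, Hazan, Simchowitz and Woodworth [20]. We add a martingale argument that bounds the progress of an entire batch.

Set $\eta=10^{-5}$, $\gamma=1/5040$, $n=mk$ and $\kappa=2520m^2$. Let $V_0=\mathbb R^k\times\{0\}\subset\mathbb R^n$, with projector $\mathsf P_0$. Call a symmetric matrix $\mathsf A$ *admissible* if

$$\mathsf I\preceq\mathsf A\preceq\kappa\mathsf I\qquad\text{and}\qquad\mathsf P_0\mathsf A^{-1}\mathsf P_0\succeq2\gamma\mathsf P_0.$$

**Lemma 6.** *There is an absolute integer $m_0$ such that, for all integers $m,k\ge m_0$, some random $n\times n$ matrix $\mathsf A$ has the following properties.*

(a) *It is admissible with probability at least $1-3e^{-k/2}$.*

(b) *Let $b$ be an independent uniform unit vector in $V_0$. A randomized procedure first computes products $\mathsf Av$ with unlimited adaptivity. It is then told $b$ and computes at most $\eta m$ further batches of products. It uses at most $\eta n$ products in total, and finally lists at most $W$ points. The probability that a listed point lies within $\gamma$ of $\mathsf A^{-1}b$ is at most $0.02+We^{-3k/8}$.*

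*Proof.* Let $\mathsf Y\sim\mathrm{Wis}(n,n+k+1)$, and set

$$\mathsf D=\mathsf P_0+\sqrt m\,(\mathsf I-\mathsf P_0),\qquad\mathsf A=\frac{180}k\,\mathsf D\mathsf Y\mathsf D.$$

The leading $k\times k$ block $\Sigma$ of $\mathsf Y^{-1}$ is the inverse of a $\mathrm{Wis}(k,2k+1)$ matrix. Integrating the tail bound in Lemma 1(c) gives $\mathbb E\|\Sigma\|\le15/k$. The same lemma shows that, with probability at least $1-3e^{-k/2}$,

$$\|\mathsf Y\|\le14n,\qquad\|\mathsf Y^{-1}\|\le\frac{90n}{k^2},\qquad\frac{\mathsf I}{14k}\preceq\Sigma\preceq\frac{90\,\mathsf I}k.$$

Both diagonal blocks of $\mathsf A^{-1}$ then have norm at most $1/2$, so $\mathsf A\succeq\mathsf I$. The other two admissibility conditions are immediate. This proves (a).

For (b), products with $\mathsf A$ and with $\mathsf Y$ are interchangeable. Give the procedure $\mathsf Y\mathsf P_0$ for free. At any time, its history $\mathcal F$ determines $\mathsf Y\mathsf P_V$, where $V$ is spanned by $V_0$ and the vectors multiplied by $\mathsf Y$ so far.

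A batch adds an $\mathcal F$-measurable subspace $B\subseteq V^\perp$ and reveals exactly $\mathsf S_V\mathsf P_B$. By Lemma 1(a) and induction, $\mathsf S_V$ is conditionally Wishart with $n+k+1-\dim V$ degrees of freedom.

Apply (1) and Lemma 1(b), first with the whole of $V^\perp$ and then with $B$. Since $\dim(V\oplus B)\le k+\eta n$, we obtain

$$\mathbb E[\mathsf Y^{-1}\mid\mathcal F]=\mathsf Y_V^++\frac1k\mathsf R_V^\top\mathsf R_V,\qquad \mathbb E[\mathsf Y^+_{V\oplus B}-\mathsf Y_V^+\mid\mathcal F]\preceq\frac2n\mathsf R_V^\top\mathsf P_B\mathsf R_V.\tag{4}$$

**Before $b$ is revealed.** Process the products one at a time. By (4), each increases $\operatorname{tr}(\mathsf P_0\mathsf Y_V^+\mathsf P_0)$ in expectation by at most

$$\frac2n\mathbb E\|\mathsf R_V\mathsf P_0\|^2\le\frac{2k}n\mathbb E\|\Sigma\|\le\frac{30}n.$$

The initial expected trace is $k/n=1/m$. So when $b$ is revealed, $\mathbb E[b^\top\mathsf Y_V^+b]\le(1/m+30\eta)/k$.

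**After $b$ is revealed.** By (4), each batch increases $b^\top\mathsf Y_V^+b$ in expectation by at most

$$\frac2n\mathbb E\|\mathsf R_Vb\|^2\le\frac{2k}n\mathbb E[b^\top\mathsf Y^{-1}b]=\frac2n.$$

Taking $m_0\ge1/\eta$, we end with $\mathbb E[b^\top\mathsf Y_V^+b]\le33\eta/k$. Hence $b^\top\mathsf Y_V^+b\le1/(4k)$ with probability at least $0.99$.

**The unknown part of the solution.** At the end, let $h=\mathsf R_Vb$ and $n'=n-\dim V\ge n/2$. Let $\mathsf S$ be the restriction of $\mathsf S_V$ to $V^\perp$. By (1),

$$b^\top\mathsf Y^{-1}b=b^\top\mathsf Y_V^+b+h^\top\mathsf S^{-1}h,\qquad\mathsf P_{V^\perp}\mathsf Y^{-1}b=\mathsf S^{-1}h.$$

Let $e\in V^\perp$ be an $\mathcal F$-measurable unit vector with $h=\|h\|e$. Write $\mathsf S^{-1}e=\mu(e-\zeta)$ with $\zeta\perp e$. Given $\mathcal F$, we have $1/\mu\sim\chi^2_{k+2}$.

Represent $\mathsf S=\Gamma^\top\Gamma$ in a basis starting with $e$. Then $\zeta$ is the vector of least-squares coefficients of the first column of $\Gamma$ on the remaining columns $\Gamma_2$. Given $\Gamma_2$, it is $\mathcal N(0,(\Gamma_2^\top\Gamma_2)^{-1})$. By Lemma 1(b), $\|\zeta\|^2$ has the law of $\chi^2_{n'-1}/\chi^2_{k+3}$.

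For $m_0$ large, with probability at least $0.99$,

$$b^\top\mathsf Y^{-1}b\ge\frac1{2k},\qquad\mu\ge\frac1{2k},\qquad\|\zeta\|^2\ge\frac m4.$$

With probability at least $0.98$, we thus also have $\mu\|h\|^2\ge1/(4k)$. On $V^\perp$, the matrix $\mathsf D$ acts as $\sqrt m$. The component of $\mathsf A^{-1}b$ in $V^\perp\cap e^\perp$ then has length

$$\frac k{180\sqrt m}\,\mu\|h\|\|\zeta\|\ge\frac1{1080}\ge2\gamma.$$

Given $\mathcal F$ and this length, its direction is uniform by rotation invariance. The subspace has dimension $n'-1\ge k$. Lemma 2 and a union bound prove (b). ∎

### 4.3 The Hard Instance

We build an objective whose near-stationary points can be found only by solving $J$ such systems in order. The matrix changes every $\kappa$ systems. Placing quadratic blocks in a nonconvex chain follows [8]. Multiscale constructions that hide a long chain in low dimension appear in [12, 13]. We give a self-contained version in which the terms to be masked by noise are uniformly bounded.

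**Profiles.** Fix the following $C^\infty$ functions.

- $\chi$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $\varphi\ge0$ has a compactly supported derivative, with $0\le\varphi'\le1$ and $\varphi'=1$ on $[-3,3]$.
- $\iota,\omega,\psi\ge0$ are nonincreasing on $[0,\infty)$ and constant near $0$.
- $\iota=1$ on $[0,\frac18]$, and $\iota=0$ on $[\frac14,\infty)$.
- $\omega'\le-2$ on $[\frac18,\frac14]$, and $\omega=0$ on $[\frac12,\infty)$.
- $\psi'\le-6$ on $[\frac18,4]$, and $\psi=0$ on $[5,\infty)$.

Put $e_j(t)=\chi(t-j+1)\chi(j+2-t)$. It equals $1$ on $[j,j+1]$ and vanishes outside $(j-1,j+2)$.

**Variables.** Let $\ell=\lfloor\log_2J\rfloor+1$, $k=\lfloor d/(27m)\rfloor$ and $k'=\lfloor d/(9\ell)\rfloor$. A point $z\in\mathbb R^d$ consists of a *clock* $t\in\mathbb R$, $3\ell$ *registers* in $\mathbb R^{k'}$, and nine *workspaces* $x_{a,a'}\in\mathbb R^n$ whose indices are read modulo 3. Other coordinates are unused.

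**Keys.** For $1\le j\le J$, let $u_j\in\mathbb R^{k'}$ be a unit vector, and let $\nu_j$ be the largest power of two dividing $j$. Key $j$ is *alive* for $t\in[j-2,j+3\nu_j]$ and *active* for $t\in[j-1,j+2\nu_j]$.

Keys with the same $\nu_j$ use three registers in rotation. Two keys sharing a register are therefore never alive together. Let $y_j$ be the register of key $j$. While the key is alive, define

$$w_j=t-j+3,\qquad\rho_j=\|y_j/w_j-u_j\|,\qquad I_j=\iota(\rho_j),\qquad a_j=\chi(t-j+2)\,\chi\Big(3-\frac{t-j}{\nu_j}\Big).$$

Thus $a_j=1$ while the key is active. Set $I_0=1$, and $I_j=0$ for $j>J$. Any term below that involves a key which is not alive is zero.

**Credits.** Let $c_0(t)=\int_0^t(1-\chi)$. For $1\le j\le J$, let

$$c_j(t)=\int_{-\infty}^t\big(\chi(r-j+1)-\chi(r-j)\big)\,dr,\qquad\tau_j(t)=\nu_j\,\chi\Big(\frac{t-j}{\nu_j}-1\Big),$$

$$g_j=c_j-\tau_j+\sum_{i:\,i+\nu_i=j}\tau_i.$$

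Key $j$ earns one unit during $[j-1,j+1]$. By time $j+\nu_j$, it has received $\nu_j-1$ more units from the keys $j-2^a$ with $2^a<\nu_j$. It then passes all $\nu_j$ units to key $j+\nu_j$, as in a Fenwick tree [26]. Hence $g_j\ge0$, $g_j$ vanishes when key $j$ is not active, and $\sum_jg_j\le J$.

**Systems.** For $0\le j<J$, system $j$ belongs to *block* $s=\lfloor j/\kappa\rfloor$ and uses the workspace $x^{(j)}=x_{s,j}$. It has an admissible matrix $\mathsf A_s$ and a unit right-hand side $b_j\in V_0$.

Put $\gamma_0=\gamma/16$. Chebyshev approximation gives a polynomial $q$ of degree at most $Cm$ with $|1-rq(r)|\le\gamma_0$ on $[1,\kappa]$. Set $x_j^\star=q(\mathsf A_s)b_j$. Then

$$\|\mathsf A_sx_j^\star-b_j\|\le\gamma_0,\qquad\|x_j^\star-\mathsf A_s^{-1}b_j\|\le\gamma_0.\tag{5}$$

**Objective.** Let $\Lambda=C\ell^2$, with $C$ sufficiently large, and $\Phi=t-2c_0-2\sum_{j\ge1}g_jI_j$. Define $f=f_0+h_1+h_2$ by

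$$\begin{aligned}
f_0={}&\Lambda\Phi+\sum_{\text{registers}}\sqrt{1+\|y\|^2}+\frac\kappa2\sum_{\text{workspaces}}\|x\|^2-\sum_{j=1}^Ja_jw_j\omega(\rho_j)\\
&-\sum_{1\le j<i\le J}a_ia_jw_iI_i\psi(\rho_j)-\sum_{j=0}^{J-1}e_j(t)I_j\varphi(\langle b_j,x^{(j)}\rangle),\\
h_1={}&-\frac12\sum_se_s(t/\kappa)\sum_{a=0}^2\iota(\|x_{s,a}\|/\kappa)\;x_{s,a}^\top(\kappa\mathsf I-\mathsf A_s)x_{s,a},\\
h_2={}&-\sum_{j=0}^{J-1}e_j(t)\,\iota\big(\|x^{(j)}-x_j^\star\|/\gamma\big)\,\psi(\rho_{j+1}).
\end{aligned}$$

Holding key $j$, that is, having $I_j=1$, drives a workspace toward the solution of system $j$. That solution pulls in key $j+1$. The credits make $f$ decrease in $t$ as long as the current keys are held.

**Lemma 7.** *The function $f$ is smooth and attains its minimum. Moreover,*

$$f(0)-f^*\le C\ell^2J,\qquad\|\nabla^2f\|\le C\kappa\ell^4,\qquad\|\nabla^3f\|\le C\ell^4.$$

*For $0\le i\le3$, we have $\|\nabla^ih_1\|\le C\kappa^{3-i}$ and $\|\nabla^ih_2\|\le C$.*

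*Proof.* For $\pi\in\{\iota,\omega,\psi\}$, the function $\pi(\rho_j)$ is homogeneous of degree zero in $(w_j,y_j)$ and vanishes for $\|y_j\|\ge6w_j$. Since $w_j\ge1$, its derivatives of orders one to three are $O(1/w_j)$. The same holds for $a_j$. Each term vanishes to all orders at the ends of its time window.

For $j<i$ we have $w_i\le w_j$. Hence each summand of $h_2$, and of the last three sums in $f_0$, has derivatives of orders one to three bounded by $C$. At most $3\ell$ keys are alive at once. These sums therefore have derivatives $O(\ell^2)$.

The first three derivatives of $g_j$ are $O(\ell)$, and $g_j(j-1)=0$. Thus $g_j\le C\ell w_j$, and $\Phi$ has derivatives $O(\ell^2)$.

At most nine summands of $h_1$, and three of $h_2$, are nonzero at once. Each summand of $h_1$ is $\kappa^3$ times a function of $z/\kappa$ with uniformly bounded derivatives. This proves all the derivative bounds.

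Finally, $f(0)\le3\ell$, $\Phi\ge|t|-2-2J$, and $w_j\le6J$ for alive keys. Also,

$$\frac\kappa2\sum\|x\|^2+h_1\ge\frac12\sum\|x\|^2.$$

These facts give the gap bound and coercivity in the used coordinates. ∎

**Lemma 8.** *If $\|\nabla f(z)\|\le\gamma_0$, then $t\in[J,J+1]$ and $\rho_J<1/8$.*

*Proof.* **Step 1: every workspace satisfies $\|x\|\le3$.** Otherwise $h_2$ is locally independent of $x$, by (5). At most one term with $\varphi$ involves $x$, and at most one summand of $h_1$ does. Since $\iota'\le0$ and $\mathsf I\preceq\mathsf A_s\preceq\kappa\mathsf I$,

$$\langle\nabla_xf,x\rangle\ge\|x\|^2-\|x\|,$$

which is a contradiction. It follows that $|\partial_th_1|\le C$. With the bounds in Lemma 7, the choice of $\Lambda$ ensures

$$|\partial_t(f-\Lambda\Phi)|\le\Lambda-1.\tag{6}$$

**Step 2: for each active key, $I_j$ is locally constant and equals $0$ or $1$.** Suppose $\rho_j\ge1/8$. Differentiate $f$ with respect to $y_j$ in the unit direction $e=(y_j/w_j-u_j)/\rho_j$.

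The term $\sqrt{1+\|y_j\|^2}$ contributes at least $-1$. If $\rho_j\ge4$, it contributes at least $(\rho_j-1)/(\rho_j+2)\ge1/2$. Every other term depends on $y_j$ only through $\rho_j$ and is nondecreasing in $\rho_j$. Hence $\rho_j<4$.

On $[\frac18,\frac14]$, the term with $\omega$ contributes at least $2$. So $\rho_j\notin[\frac18,\frac14]$, which proves the claim. The same argument with $\psi$ gives the following rule.

$(\ast)$ If a term $-\psi(\rho_j)$ appears with coefficient at least $w_j/3$, then $\rho_j<1/8$.

**Step 3: if keys $j<i$ are active and $I_i=1$, then $I_j=1$.** It suffices to treat consecutive active keys. Let $r$ be the least power of two that is at least $\max\{1,t-i\}$. Let $j'$ be the largest multiple of $r$ strictly below $i$.

Then $j'\le t\le j'+2r$, so either $j'=0$ or key $j'$ is active. In both cases, $j\ge j'\ge i-r$. Since $r\le2w_i$, we get $w_j\le3w_i$, and $(\ast)$ applies.

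**Step 4: if $t\in[j,j+1]$, $0\le j<J$ and $I_j=1$, then $I_{j+1}=1$.** Let $x=x^{(j)}$, and let $s$ be the block of $j$. By Step 1,

$$\nabla_xf=\mathsf A_sx-b_j+\mu(x-x_j^\star)$$

for some $\mu\ge0$, where the last term comes from $h_2$. By (5),

$$\|x-x_j^\star\|\le\|(\mathsf A_s+\mu\mathsf I)(x-x_j^\star)\|\le2\gamma_0=\gamma/8.$$

Thus $-\psi(\rho_{j+1})$ has coefficient $1\ge w_{j+1}/3$ in $h_2$. Rule $(\ast)$ applies.

**Step 5: the clock derivative.** By Step 2,

$$\partial_t\Phi=1-2\sum_{j=0}^Jc_j'I_j+2\sum_{j=1}^J\tau_j'\,(I_j-I_{j+\nu_j}).$$

If $\tau_j'(t)>0$, then key $j$ is active and $j+\nu_j<t$. Key $j+\nu_j$ is also active, if it exists. By Step 3, the last sum is nonnegative.

For $t\le0$, we have $\partial_t\Phi=-1$. Next, let $t\in[j,j+1]$ with $0\le j<J$. Then $c_j'+c_{j+1}'=1$, the other $c_i'$ vanish, and Steps 3 and 4 give $I_j=I_{j+1}$.

- If the common value is $0$, then $\partial_t\Phi\ge1$.
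- If it is $1$, all active keys up to $j+1$ are held. The last sum vanishes and $\partial_t\Phi=-1$.

For $t\ge J$, we have $\partial_t\Phi\ge1$ unless $t\le J+1$ and $I_J=1$. Outside this exceptional case, (6) gives $|\partial_tf|\ge1$, a contradiction. ∎

### 4.4 Lower Bounds and the Optimal Trade-off

We use Bernoulli masking, as in [18]. Let $\xi=(\xi_1,\xi_2)$ have independent Bernoulli coordinates with means $p_1,p_2\in(0,1]$. Set

$$F=f_0+\frac{\xi_1}{p_1}h_1+\frac{\xi_2}{p_2}h_2,\qquad G=\nabla F.\tag{7}$$

**Lemma 9.** *Suppose $m_0\le m\le cd^{1/3}$, $W\ge1$ and $\log(2JW)\le c\sqrt d$. Suppose an algorithm with at most $T$ iterations and $W$ samples finds a point with $\|\nabla f\|\le\gamma_0$, with probability at least $1/2$, on every instance of the form (7). Then $T\ge J$, $W\ge cJ/p_2$, and*

$$T\ge cmJ\qquad\text{or}\qquad W\ge\frac{c\,dJ}{m^2p_1}.$$

*Proof.* Draw all $u_j$ and $b_j$ uniformly, and all $\mathsf A_s$ as in Lemma 6, independently. Let $\mathcal E$ be the event that all matrices are admissible. The hypotheses make $k$ and $k'$ larger than any prescribed multiple of $\log(2JW)$. In particular, $\mathbb P(\mathcal E)\ge0.99$. We enforce both budgets for every sequence of answers.

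**A staged game.** Let $F^{[j]}$ be $F$ with every summand containing some $u_i$, $i>j$, deleted. It involves only $h_1$, the vectors $u_i,b_i$ with $i\le j$, and the points $x_i^\star$ with $i<j$.

The game starts at stage $0$. At stage $j<J$, the stage increases by one if the submitted batch contains a query with $\xi_2=1$ and $\|x^{(j)}-x_j^\star\|\le\gamma/4$. The batch is then answered using $F^{[j']}$, where $j'$ is the updated stage.

Call a query or output made at stage $j$ *lucky* if one of the following holds for some $i>j$:

- key $i$ is alive and $\rho_i\le1/2$;
- $i<J$ and $\|x^{(i)}-x_i^\star\|\le\gamma/4$.

If no query is lucky, every deleted summand either vanishes near the query or is multiplied by $\xi_2=0$. The game then agrees with the true run.

Given the matrices and the history at stage $j$, the vectors $u_i,b_i$ with $i>j$ remain uniform. The first event confines $u_i$ to a ball of radius $1/2$. On $\mathcal E$, the second gives $\|\mathsf P_0x^{(i)}-\mathsf P_0\mathsf A^{-1}b_i\|\le\gamma$, where $\mathsf A$ is the matrix of system $i$. By admissibility, this confines $b_i$ to a ball of radius $1/2$.

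By Lemma 2, the probability that $\mathcal E$ holds and some point is lucky is at most

$$2J(W+1)e^{-3\min\{k,k'\}/8}\le0.01.$$

By Lemma 8, a successful output is lucky unless the stage is $J$. Therefore

$$\mathbb P(\mathcal E,\ \text{the game reaches stage }J)\ge0.48.\tag{8}$$

Reaching stage $J$ takes at least $J$ iterations and $J$ queries with $\xi_2=1$. The expected number of such queries is at most $p_2W$, whatever the grouping. This proves the first two claims.

**Few stages can be both fast and cheap.** Charge a query to block $s$ if $\xi_1=1$ and $e_s(t/\kappa)>0$. Each query is charged to at most three blocks. Call a block *light* if it receives at most $\eta n/6$ charges in the whole game. Call a stage *fast* if it is reached and then left within $\eta m$ iterations.

Fix $j$, and let $s$ be its block. We claim that

$$\mathbb P(\mathcal E,\ \text{stage }j\text{ is fast},\ \text{block }s\text{ is light})\le0.03.\tag{9}$$

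Consider a procedure that knows all random data except $\mathsf A_s$ and $b_j$. It first computes $x_i^\star$ for every $i<j$ in block $s$. This takes at most $Cm\kappa\le\eta n/2$ products, because $m\le cd^{1/3}$.

It then plays the game, spending three products on each query charged to block $s$. It needs $b_j$ only after computing the products for the batch that opens stage $j$. From then on, it plays at most $\lfloor\eta m\rfloor$ more iterations, answers them with $F^{[j]}$, and lists every queried $x^{(j)}$. It stops rather than exceed $\eta n$ products.

On the event in (9), this procedure agrees with the game until the batch that closes stage $j$ has been submitted. By (5), its list contains a point within $\gamma$ of $\mathsf A_s^{-1}b_j$. Lemma 6(b) now gives (9).

**Counting.** Suppose that

$$T\le\frac{\eta mJ}4\qquad\text{and}\qquad p_1W\le\frac{\eta nJ}{720\kappa}.$$

With probability at least $0.9$, at most $10p_1W$ queries have $\xi_1=1$. In that case at most $J/(4\kappa)$ blocks are not light, and they contain at most $J/4$ systems. If the game reaches stage $J$, at most $J/4$ stages are not fast.

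So at least $J/2$ stages are fast and lie in light blocks. By (9) and Markov's inequality, this happens together with $\mathcal E$ with probability at most $0.06$. The probability in (8) is then at most $0.16$, a contradiction. Since $n\ge cd$ and $\kappa=2520m^2$, the last claim follows. ∎

**Theorem 2 (Optimal Trade-off).** *There are $c,C,\epsilon_0>0$, depending only on $L_1,L_2,D,\sigma$, with the following property. Let $\epsilon\le\epsilon_0$ and $d\ge C\lambda^2$. For every integer $1\le m\le\epsilon^{-1/4}$,*

$$W^*\big(C(m+\log d)\,\epsilon^{-3/2}\big)\le C\lambda\,\epsilon^{-7/2}\Big(1+\frac d{m^{10}}\Big),\tag{10}$$

$$W^*\big(c\lambda^{-5}m\,\epsilon^{-3/2}\big)\ge c\lambda^{-4}\,\epsilon^{-7/2}\Big(1+\frac d{m^{10}}\Big).\tag{11}$$

*Moreover,*

$$c\lambda^{-4}\epsilon^{-7/2}\le W^*(\infty)\le W^*(C\epsilon^{-7/4})\le C\epsilon^{-7/2}.\tag{12}$$

*Proof.* The upper bounds follow from Theorem 1. For (12), use $m=\lceil C\epsilon^{-1/4}\rceil$.

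For the lower bounds, take the hard instance with a parameter $m'$ in place of $m$, so that $\kappa=2520m'^2$. Choose a length $r$ and set $J$ according to

$$C_1\lambda^2\sqrt\epsilon\le r\le\frac{c_1}\kappa,\qquad J=\Big\lfloor\frac{c_1}{\epsilon r\lambda^2}\Big\rfloor.\tag{13}$$

Rescale the sample path to $(\epsilon r/\gamma_0)F(z/r,\xi)$. A point $z$ is $\epsilon$-stationary for the rescaled objective exactly when $\|\nabla f(z/r)\|\le\gamma_0$.

Since $\ell\le C\lambda$, Lemma 7 bounds the rescaled third derivative, Hessian and gap by

$$C\lambda^4\epsilon/r^2,\qquad C\kappa\lambda^4\epsilon/r,\qquad C\epsilon r\lambda^2J.$$

Assumption 1 therefore holds if $C_1$ is large and $c_1$ is small. Put $\pi_i=1/p_i-1$. By Lemma 7 and $\kappa r\le1$, both oracle variances are at most

$$C\epsilon^2(\kappa^4\pi_1+\pi_2).\tag{14}$$

Choose

$$r=C_1\lambda^2\sqrt\epsilon,\qquad\pi_1=c\epsilon^{-2}m'^{-8},\qquad\pi_2=c\epsilon^{-2}.$$

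Then Assumption 2 holds, and $J\ge c\lambda^{-4}\epsilon^{-3/2}$. We may assume $W\le2d\epsilon^{-7/2}$, as otherwise there is nothing to prove. Since $d\ge C\lambda^2$, this gives $\log(2JW)\le c\sqrt d$.

With $m'=m_0$, Lemma 9 gives $W\ge cJ/p_2$. This is the lower bound in (12).

For (11), take $m'=\max\{m_0,\lceil c_2m/\lambda\rceil\}$, with $c_2$ small enough for (13) to hold. Then $m'\le m_0m$. If $m'>cd^{1/3}$, then $d/m^{10}\le C$ and (12) suffices. Otherwise Lemma 9 gives either

$$T\ge cm'J\ge c\lambda^{-5}m\epsilon^{-3/2}$$

or

$$W\ge\frac{c\,dJ}{m'^2p_1}\ge c\lambda^{-4}\epsilon^{-7/2}\frac d{m^{10}}.$$

Combining this with (12), and decreasing $c$, proves (11). ∎

**Remark 1.** The sample paths in (7) are $C^\infty$ and satisfy $G=\nabla F$. Hence differentiable sample paths, with CRN inside each iteration, do not improve the curve in Theorem 2. An improvement requires quantitative regularity of the noise.

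## 5 Complexity Analysis with CRN

We now impose such regularity.

**Assumption 3 (Mean-Square Smooth Noise).** The noise $E(x,\xi)=G(x,\xi)-\nabla f(x)$ satisfies $\mathbb E\|E(x,\xi)-E(y,\xi)\|^2\le\bar L^2\|x-y\|^2$ for all $x,y$, with a fixed $\bar L>0$.

Define $W^*_{\rm crn}$ as in Definition 2, over the instances that also satisfy Assumption 3.

**Theorem 3 (Optimal Trade-off with CRN).** *In the setting of Theorem 2, with constants that may also depend on $\bar L$,*

$$W^*_{\rm crn}\big(C(m+\log d)\,\epsilon^{-3/2}\big)\le C\lambda\,\epsilon^{-3}\Big(1+\frac{d\sqrt\epsilon}{m^6}\Big),$$

$$W^*_{\rm crn}\big(c\lambda^{-5}m\,\epsilon^{-3/2}\big)\ge c\lambda^{-2}\,\epsilon^{-3}\Big(1+\frac{d\sqrt\epsilon}{m^6}\Big),$$

$$c\lambda^{-2}\epsilon^{-3}\le W^*_{\rm crn}(\infty)\le W^*_{\rm crn}(C\epsilon^{-7/4})\le C\epsilon^{-3}.$$

*Proof.* **Upper bounds.** In normalized units, $\sigma\asymp\epsilon^{-1}$, $\bar L\asymp\epsilon^{-1/2}$ and $N\asymp\epsilon^{-3/2}$. We change the two estimators in Algorithm 1.

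In each probe of Lemma 3, use the same $\lceil2\bar L^2/r^2\rceil$ random numbers at both points. Then $\mathbb E[\|\zeta\|^2\mid v]\le r^2\|v\|^2/2$. Every probe has $\mathbb E\|v\|^2=1$, so the proof is unchanged. A Hessian now costs $Cd(1+\bar L^2/\delta^2)\lambda$ samples. All Hessians together cost at most $C\lambda d\epsilon^{-5/2}m^{-6}$.

For gradients, use the recursive estimator of [17] on windows of $P=\lceil\sigma/\bar L\rceil$ epochs. At the first request in a window, average $\lceil8\sigma^2/\beta^2\rceil$ independent samples. At each later request, let $\varrho$ be the distance from the previous one. Add to the previous estimate the mean of $\lceil16\bar L^2P\varrho/\beta^2\rceil$ gradient differences computed with CRN. No update is needed if $\varrho=0$.

The distances in a window sum to at most $2P$. The estimation errors therefore form a martingale with total variance at most $\beta^2/8+\beta^2/8$. By Doob's inequality, their maximal norm $E_{\max}$ satisfies $\mathbb EE_{\max}^2\le\beta^2$.

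Both $|Z_k|$ and $\|\bar E_k\|$ are at most $E_{\max}$, so Lemma 5 still holds. Lemma 4 is deterministic, so the proof of Theorem 1 applies. For $m\le C\epsilon^{-1/4}$, the gradients cost at most

$$C\big(\lceil N/P\rceil\sigma^2+N\bar L^2P+Nm\big)\le C\epsilon^{-3}.$$

When $m^2\ge L_1$ in normalized units, no Hessians are needed. This proves both upper bounds.

**Lower bounds.** Use the rescaled instance from (13). By Lemma 7, it satisfies Assumption 3 if

$$C\epsilon^2r^{-2}(\kappa^2\pi_1+\pi_2)\le\bar L^2.$$

Take $\pi_1=cr^2\epsilon^{-2}\kappa^{-2}$ and $\pi_2=cr^2\epsilon^{-2}$. This condition then holds. Since $\kappa r\le1$, Assumption 2 follows from (14).

First choose $m'=m_0$ and $r=c_1/\kappa$. Then $J\ge c\lambda^{-2}\epsilon^{-1}$, and Lemma 9 gives $W\ge cJ/p_2\ge c\lambda^{-2}\epsilon^{-3}$.

Next choose $r=C_1\lambda^2\sqrt\epsilon$ and $m'$ as in the proof of (11). If $m'>cd^{1/3}$, the preceding bound suffices. Otherwise Lemma 9 gives either $T\ge c\lambda^{-5}m\epsilon^{-3/2}$ or

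$$W\ge\frac{c\,dJ}{m'^2p_1}\ge c\,d\,\epsilon^{-5/2}m^{-6}.$$

Combining the two bounds completes the proof. ∎

## 6 Concluding Remarks

Estimating curvature from noisy gradients saves iterations, and Theorems 2 and 3 give its price up to logarithmic factors. Under finite variance, a sample-optimal method gains a polynomial factor over $\epsilon^{-7/4}$ iterations exactly when $d$ is polynomially smaller than $\epsilon^{-5/2}$. With CRN and mean-square smoothness, the threshold is $\epsilon^{-2}$. In that setting, both complexities can be optimal at once exactly when $d=\tilde O(\epsilon^{-1/2})$.

The lower bounds have three limitations. They are minimax statements, so they do not fix the asymptotic rate on a single instance in fixed dimension. Their noise has uniformly bounded variance, but its subexponential parameter grows as $\epsilon\to0$. They also assume fresh random numbers in each iteration. Whether uniformly light tails, or adaptive reuse of random numbers across iterations, changes the curves is left open.
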